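\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Rm}{R_{\mathrm m}}
\newcommand{\Ra}{R_{\mathrm a}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ex}{\mathbb E}
\newcommand{\suc}{\mathrm{suc}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\done}{\hfill\IEEEQED}

\begin{document}

\title{The Rate of Universal Wyner-Ziv Coding with Distortion Constrained
Side-Information Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the universal Wyner-Ziv problem of Watanabe and Kuzuoka. The source is
i.i.d.\ and known, while the channel that produces the side-information is
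arbitrary subject to a maximum or an average distortion constraint. The two
resulting rate-distortion functions were left open. We prove that neither is
computable: no algorithm approximates either of them, to within any fixed number
of bits, on all finite instances with rational data. The alphabets and the two
distortion measures are part of the input. The source may be required to be
uniform, and the distortion measure for the side-information to be zero-one
valued. Hence no formula that can be evaluated by an algorithm solves the problem
in general, although there is only one encoder, one decoder and a convex class of
channels. The proof is a reduction from the sofic value of subgroup tests, which
is known to be uncomputable. We also disprove the conjecture of Watanabe and
Kuzuoka that their Heegard-Berger lower bound gains nothing from more than two
decoders.
\end{abstract}

\section{Introduction}

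Wyner and Ziv \cite{wz} found the least rate at which a memoryless source can be
described to a decoder that holds side-information. Their formula presupposes
that the channel from the source to the side-information is known. This paper
asks whether there is still a formula when the encoder knows only a guarantee on
the quality of the side-information.

Think of a receiver that stores an old, lossy copy of some data. The sender does
not know how the copy was made, but is promised that its distortion is at most
$E$. How many bits are needed to produce a copy with distortion at most $D$?
Watanabe and Kuzuoka \cite{wk} formalized this question, allowing one distortion
measure for the side-information and another for the reproduction. The channel
may have memory and need not be ergodic. The promise holds either with high
probability or on average, and the two least rates are denoted by $\Rm(D|E)$ and
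$\Ra(D|E)$. They bounded both functions from above and below. They determined
$\Rm$ under a matching condition, which covers the uniform binary source with
Hamming distortion, and $\Ra$ in the lossless case. The general problem was left
open.

There is good reason to expect a formula. The system has one encoder and one
decoder, and the class of channels is convex. In related problems convexity
permits a minimax argument and leads to an exact characterization. Examples are
arbitrarily varying channels with common randomness \cite{bbt}, watermarking
games \cite{sbm}, and amortized communication with a worst-case error guarantee on
each coordinate \cite{braverman}.

We show that this expectation fails. No algorithm, given a finite instance with
rational data, can approximate $\Rm(D|E)$ to within a fixed number of bits, and
the same holds for $\Ra(D|E)$. Thus no computable improvement of the known bounds
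can close the gap, or even keep it bounded. The result concerns the general
problem: our instances have large alphabets and two different, specially
constructed, distortion measures.

The construction also settles a second question from \cite{wk}. The lower bound on
$\Ra$ given there uses a Heegard-Berger (HB) problem \cite{hb} with $k$ decoders,
and it was conjectured that $k=2$ is as good as any $k$. We show that no fixed $k$
is enough.

We now place these results among earlier ones. Side-information controlled by an
adversary was also studied by Budkuley, Dey and Prabhakaran \cite{bdp}, who
likewise obtained upper and lower bounds. Uncomputability is known for the
capacity of channels with memory \cite{epg}. Undecidability is known for network
coding \cite{li} and for a strict threshold question in index coding \cite{bag}.
Wydaeghe \cite{wydaeghe} proved that the capacity of Gaussian networks is
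uncomputable, using $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip} and a long code test.
That paper also describes recent results for relay and interference channels. We
follow the same broad plan of starting from an undecidable approximation problem
and applying a dictatorship test. Our starting point is the theorem of Bowen,
Chapman, Lubotzky and Vidick on subgroup tests \cite{bclv,bcv}.

The present problem differs from these network problems in two ways, which
account for most of the work. First, one cannot encode a network by placing its
receivers in the class of channels. The adversary may switch among them from
letter to letter, and switching destroys codes that combine different letters. We
add to the source a large component that is sent by layered binning and that makes
switching unprofitable. Second, the encoder can use the layers of this component
to pass the side-information of one receiver to other receivers at no cost. We
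therefore give the receivers side-information that carries almost no mutual
information, but that still saves rate.

Several tools are borrowed. Layered binning goes back to \cite{hb}, and we use it
in the manner of priority encoding \cite{pet}. The converse uses the area theorem
\cite{akt}, the pinning argument \cite{montanari}, and Kalai's robust form of
Arrow's theorem \cite{kalai}. Counting the colorings of a finite permutation
action is the idea behind sofic entropy \cite{bowen}.

Section~\ref{sec:prel} gives the definitions. Section~\ref{sec:main} states the
results and derives the main theorem from two reductions.
Sections~\ref{sec:red} and~\ref{sec:hard} prove the reductions, and
Section~\ref{sec:conj} treats the conjecture.

\section{Preliminaries}\label{sec:prel}

\subsection{Notations}

Logarithms are to base $2$, $h$ is the binary entropy function, and
$[n]=\{1,\dots,n\}$. For a vector $C$ and a set $A$ of indices, $C_A$ is the
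corresponding subvector. The subscript $-t$ means all indices except $t$. The
variational distance is half the $\ell_1$ distance. We use Fano's inequality in
the following form: if a variable with at most $2^K$ values is guessed correctly
with probability $p$, then its conditional entropy is at most $1+(1-p)K$.

\subsection{Problem Formulation}

An \emph{instance} consists of finite alphabets $\mathcal X,\mathcal Y,
\hat{\mathcal X}$, a distribution $P_X$, nonnegative distortion measures $e(x,y)$
and $d(x,\hat x)$ with $\min_y e(x,y)=\min_{\hat x}d(x,\hat x)=0$ for each $x$,
and levels $E,D\ge0$. All numbers are rational. The source $X^n$ is i.i.d., and
$e_n,d_n$ are the averages of $e,d$ over $n$ letters.

The side-information $Y^n$ is the output of a channel $W^n$ with input $X^n$. A
sequence $\{W^n\}$ belongs to $\mathcal W_{\mathrm m}(E)$ if
\[
\Pr\{e_n(X^n,Y^n)>E\}\le\delta\qquad\text{for all }\delta>0,\ n\ge n_0(\delta).
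\]
The function $n_0$ is common to the class, and its choice will not matter. The
sequence belongs to $\mathcal W_{\mathrm a}(E)$ if $\Ex[e_n(X^n,Y^n)]\le E$ for
all $n$.

A code consists of a possibly stochastic encoder $\mathcal X^n\to\mathcal M_n$ and
a decoder $\mathcal M_n\times\mathcal Y^n\to\hat{\mathcal X}^n$.

\begin{definition}[\cite{wk}]
A rate $R$ is achievable for a class if, for every $\varepsilon>0$ and all large
$n$, there is a code with $\frac1n\log|\mathcal M_n|\le R+\varepsilon$ such that
$\Ex[d_n(X^n,\hat X^n)]\le D+\varepsilon$ for every member of the class. The
infima of the achievable rates for $\mathcal W_{\mathrm m}(E)$ and
$\mathcal W_{\mathrm a}(E)$ are $\Rm(D|E)$ and $\Ra(D|E)$.
\end{definition}

Let $\mathcal W_1(E)$ be the set of single-letter channels with
$\Ex[e(X,Y)]\le E$. Let $\mathcal V(E,D)$ be the set of test channels from $X$ to
a random function $U:\mathcal Y\to\hat{\mathcal X}$ such that
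$\Ex[d(X,U(Y))]\le D$ for every $W\in\mathcal W_1(E)$, where $U-X-Y$ is a Markov
chain. For $D>0$ it is shown in \cite{wk} that
\begin{gather}
\max_{W\in\mathcal W_1(E)}R_{WZ}(D|W)\le\Rm(D|E)\le
\min_{\mathcal V(E,D)}\max_{\mathcal W_1(E)}I(U;X|Y),\label{eq:wk1}\\
\Ra(D|E)\le\min_{\mathcal V(E,D)}I(U;X),\label{eq:wk2}
\end{gather}
where $R_{WZ}$ is the Wyner-Ziv function.

\subsection{Heegard-Berger Problem}

In the HB problem one message goes to $k$ decoders. Decoder $j$ observes the
output of a memoryless channel $W_j$ and must attain distortion $D_j$. The least
rate is $R_{HB}(D_1,\dots,D_k|W_1,\dots,W_k)$. It is shown in \cite{wk} that
$\Ra(D|E)\ge L_k$, where
\begin{equation}\label{eq:Lk}
L_k=\max\ \min_{\sum_j\lambda_jD_j\le D}R_{HB}(D_1,\dots,D_k|W_1,\dots,W_k).
\end{equation}
The maximum is over probability vectors $(\lambda_j)$ and channels
$W_j\in\mathcal W_1(E_j)$ with $\sum_j\lambda_jE_j\le E$. The conjecture in
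\cite{wk} is that $L_k=L_2$ for all $k\ge2$.

\subsection{Subgroup Tests}

Let $\Sigma$ be a finite set, and let $\mathcal B$ be the set of elements of length
at most $r$ in the free group on $\Sigma$, where $r\ge1$. The identity is denoted
by $1$. Assigning a permutation of a finite set $\Omega$ to each generator defines
an action of the group on $\Omega$. A \emph{subgroup test} is a function $\tau$
from the subsets of $\mathcal B$ to the rationals in $[0,1]$. The value of an
action is
\[
\frac1{|\Omega|}\sum_{t\in\Omega}\tau(\{g\in\mathcal B:gt=t\}).
\]
The \emph{sofic value} $\val(\tau)$ is the supremum over all finite actions. A test
in the sense of \cite{bclv} takes this form once its challenges are averaged.

\begin{theorem}[\cite{bclv,bcv}]\label{thm:bclv}
No algorithm, given a subgroup test $\tau$ and a rational $\theta>0$, computes
$\val(\tau)$ to within $\theta$.
\end{theorem}

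\section{Main Result}\label{sec:main}

\subsection{Statements of General Results}

\begin{theorem}\label{thm:main}
Fix a constant $c_*$. No algorithm outputs, for every instance, a number within
$c_*$ bits of $\Rm(D|E)$. The same holds for $\Ra(D|E)$. Both statements remain
true for instances in which $P_X$ is uniform, $e$ takes values in $\{0,1\}$, $d$
takes values in $[0,2]$, and $D>0$. One may in addition require either $E=0$ or
$E>0$.
\end{theorem}

When $E=0$, the adversary may choose any sequence with $e(x_t,y_t)=0$ for all $t$.
The theorem therefore covers arbitrarily varying side-information with no cost
constraint.

\begin{corollary}
Any expression that an algorithm can evaluate to within one bit on all instances
with $D>0$ differs from $\Rm(D|E)$ by arbitrarily large amounts, and likewise from
$\Ra(D|E)$. This applies to each of the three bounds in \eqref{eq:wk1} and
\eqref{eq:wk2}.
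\end{corollary}
\begin{IEEEproof}
The first statement restates Theorem~\ref{thm:main}. The three bounds are
optimizations over rational polytopes of functions with explicit moduli of
continuity, so they can be evaluated. For $R_{WZ}(D|W)$ with $D>0$, such a modulus
is given in the appendix of \cite{wk}.
\end{IEEEproof}

\begin{theorem}\label{thm:conj}
For every $k\ge2$ and every constant $c_*$, there are an instance with $E=0$ and an
integer $k'$ such that $L_{k'}\ge L_k+c_*$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:conj}.
\end{IEEEproof}

\subsection{Exclusion Systems}

The proof of Theorem~\ref{thm:main} passes through an auxiliary problem with many
receivers. An \emph{exclusion system} consists of a rational distribution $P_S$ on
a finite set $\mathcal S$, an integer $q\ge2$, and maps
$a_i,b_i:\mathcal S\to\{0,1,\dots,q\}$ for $1\le i\le J$. The source $S^n$ is
i.i.d. At each position $t$, receiver $i$ observes a fresh, uniformly distributed
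element of $[q]\setminus\{a_i(S_t)\}$. For each $t$ it must output an element of
$[q]$, and it errs if the output equals $b_i(S_t)$. The value $0$ excludes
nothing. We write
\[
\eta=1/(q-1).
\]

\begin{definition}
The system is \emph{$\rho$-forwardable} if, for every $\varepsilon>0$ and all large
$n$, there is an encoder of $S^n$ of rate at most $\rho+\varepsilon$ with the
following property. With probability at least $1-\varepsilon$, the message
specifies for every $i$ a permutation $\pi_i$ of $[n]$, and for every $t$ either the
value $b_i(S_t)$ or the true assertion that $b_i(S_t)=a_i(S_{\pi_i(t)})$.

The system is \emph{$(\rho,\beta)$-hard} if the following holds for every $n$ and
every finite random variable $M$ generated from $S^n$. If each receiver, using
$M$, its observations and private randomness, can attain an average error
probability of at most $\beta$, then $I(M;S^n)\ge n\rho$.
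\end{definition}

In a forwardable system, receiver $i$ succeeds at $t$ either by avoiding the given
value or by copying its observation from position $\pi_i(t)$. In a hard system
$\rho\le\log|\mathcal S|$, as one sees by taking $M=S^n$.

\begin{proposition}\label{prop:red}
Given an exclusion system, a rational $\beta\in(0,1]$ and an integer $\Lambda\ge1$,
one can compute an instance of the kind described in Theorem~\ref{thm:main} (with
$E$ unspecified), a rational $E_0>0$, and, to any accuracy, a number $R_0$, such
that the following hold. Here $0\le E\le E_0$, $R$ is either of $\Rm(D|E)$ and
$\Ra(D|E)$, and $c$ is a computable function of $J$ alone.
\begin{enumerate}
\item[(a)] If the system is $(\rho,\beta)$-hard, then
$R\ge R_0+\Lambda(\rho-\eta\log|\mathcal S|)-c$.
\item[(b)] If the system is $\rho$-forwardable, then $R\le R_0+\Lambda\rho+1$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
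See Section~\ref{sec:red}.
\end{IEEEproof}

\begin{proposition}\label{prop:hard}
Given a subgroup test $\tau$ and a rational $\theta>0$, one can compute a rational
$\beta\in(0,1]$ and a finite list of exclusion systems, indexed by $\nu$, each with
a rational $\tau_\nu$ and a number $\rho_\nu$ computable to any accuracy, such that
the following hold.
\begin{enumerate}
\item[(a)] Every system with $\tau_\nu>\val(\tau)+\theta$ is
$(\rho_\nu+1+\eta\log|\mathcal S|,\beta)$-hard.
\item[(b)] Some system with $\tau_\nu\ge\val(\tau)-\theta$ is
$\rho_\nu$-forwardable.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{sec:hard}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We may take $c_*$ to be an integer. Suppose that an algorithm approximates one of
the two functions to within $c_*$. Given $\tau$ and $\theta$, form the list of
Proposition~\ref{prop:hard}. Apply Proposition~\ref{prop:red} to each system, with
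$\Lambda>c+2c_*+3$ and with $E=0$ or $E=E_0$ as required. Run the algorithm, and
compute $R_0+\Lambda\rho_\nu$ to within $1$. Accept $\nu$ if the first estimate
exceeds the second by at most $c_*+2$.

The system in Proposition~\ref{prop:hard}(b) has $R\le R_0+\Lambda\rho_\nu+1$, so
it is accepted. A system with $\tau_\nu>\val(\tau)+\theta$ has
$R\ge R_0+\Lambda\rho_\nu+\Lambda-c$, so it is rejected. The largest accepted
$\tau_\nu$ is therefore within $\theta$ of $\val(\tau)$. This contradicts
Theorem~\ref{thm:bclv}.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:red}}\label{sec:red}

\subsection{Construction of the Instance}\label{sec:constr}

Put $m=3J+1$, $N=6m$ and $\kappa=1/(2m^2)$. Let $\omega(j)=\kappa j(2m-j)$ for
integers $0\le j\le m$, and interpolate linearly between them. The function
$\omega$ is increasing, has slope at most $1$, and satisfies $\omega(m)=1/2$.
Choose positive integers $K$ and $K'$ with
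\begin{equation}\label{eq:K}
K\ge\frac{4N\Lambda\log|\mathcal S|}{(\kappa\beta)^2},\qquad
K'\ge2^{N+1}K(\bar R+1),\qquad\text{where }\bar R=K+\Lambda\log|\mathcal S|.
\end{equation}
Define
\begin{equation}\label{eq:R0}
D=1+\frac1K,\qquad
R_0=K\Bigl(\omega(m)+\int_0^m\frac{\omega(s)}{N-s}\,ds\Bigr).
\end{equation}
Since $\int_0^m ds/(N-s)\le1/5$, we have $R_0\le K$.

A source letter is $X=(C,\Gamma,\mathbf S)$. All of the following components are
independent.
\begin{itemize}
\item $C=(C_1,\dots,C_N)$ consists of uniform $K$-bit strings.
\item $\Gamma$ consists of a uniform $K'$-bit \emph{key} $\Gamma_A$ for every
$A\subset[N]$ with $|A|\le m$.
\item $\mathbf S=(S_1,\dots,S_\Lambda)$ consists of samples from $P_S$.
\end{itemize}

A side-information letter is $y=(A,c_A,\gamma,o_1,\dots,o_\Lambda)$, where
$|A|\le m$, $c_A$ lists a $K$-bit string for each element of $A$, $\gamma$ is a
$K'$-bit string, and $o_l\in[q]$. We call $|A|$ its \emph{type}. The types
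$3i-2$, $3i-1$ and $3i$ \emph{belong to receiver $i$}. Types $0$ and $m$ belong to
no receiver. The letter is \emph{consistent} with $X$ if $c_A=C_A$,
$\gamma=\Gamma_A$, and, when its type belongs to receiver $i$, $o_l\ne a_i(S_l)$
for all $l$. Let $e=0$ for consistent pairs and $e=1$ otherwise.

A reproduction letter is $\hat x=(\hat A,\hat\gamma,\alpha,\hat c,
\hat o_1,\dots,\hat o_\Lambda)$, where $|\hat A|\le m$ and
$\alpha\in[N]\setminus\hat A$. Let $d=2$ if $\hat\gamma\ne\Gamma_{\hat A}$.
Otherwise let
\begin{equation}\label{eq:d}
d=\omega(|\hat A|)+\one[\hat c\ne C_\alpha]
+\frac\kappa\Lambda\sum_{i=1}^J\one[|\hat A|=3i-1]
\sum_{l=1}^\Lambda\one[\hat o_l=b_i(S_l)].
\end{equation}
Thus $0\le d\le2$, and $d=0$ can be attained with $\hat A=\emptyset$. The keys
force the decoder to declare the set $A$ that it received. It is then rewarded for
naming one component of $C$ outside $A$. On type $3i-1$ it must also do the task
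of receiver $i$.

Since $P_X$ is rational, $X$ is a function of a uniform variable on a finite set.
We may take that variable as the source. This affects neither part of the proof:
the converse allows stochastic encoders, and the direct part treats each pair
$(x^n,y^n)$ separately.

\subsection{Proof of Converse Part}

For $0\le s\le m$, let $W_s$ be the following channel. The type is
$\lfloor s\rfloor$ or $\lceil s\rceil$, with mean $s$. The set $A$ is uniform among
the sets of that size, and $c_A$ and $\gamma$ are correct. If the type belongs to
receiver $i$, the $o_l$ are drawn as in the exclusion system. Otherwise they are
constant. We have $e=0$ surely, so $\{W_s^{\times n}\}$ lies in both classes for
every $E\ge0$. Part (a) therefore follows from the next lemma.

\begin{lemma}\label{lem:conv}
Suppose that the system is $(\rho,\beta)$-hard. Suppose that an encoder of length
$n$ admits, for each $s\in\{0,\frac1K,\frac2K,\dots,m\}$, a decoder with expected
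distortion at most $1+2/K$ under $W_s^{\times n}$. Then
\[
\frac1n\log|\mathcal M_n|\ge R_0+\Lambda(\rho-\eta\log|\mathcal S|)-c,
\]
where $c$ is a computable function of $J$.
\end{lemma}

We need a fact about a single letter, which is proved in Appendix~\ref{app:one}.
It says that the revealed components $C_A$ can help to guess a new component only
if information has been wasted. A \emph{guessing rule of order $k$ based on $U$}
maps $(A,C_A,U)$, where $|A|=k$, to an index $\alpha\notin A$ and a guess of
$C_\alpha$. Its success probability is computed for a uniform $A$ that is
independent of $(C,U)$.

\begin{lemma}\label{lem:one}
Let $U^*$ be jointly distributed with $C$, and let $U$ be a function of $U^*$. Let
$p$ be the success probability of a rule of order $k\le m$ based on $U$, and let
$p^*$ be that of a rule of order $m$ based on $U^*$. Put
\[
u=\frac1N\sum_{\alpha=1}^NI(C_\alpha;U),\qquad
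\phi=\binom Nm^{-1}\sum_{|A|=m}I(C;U^*|C_A).
\]
Then, with $c_N=(N+1)2^{N+1}\log N+2$,
\[
Kp\le(N-k)u+\tfrac12(\phi-Kp^*)+c_N,\qquad Kp^*\le\phi+c_N.
\]
\end{lemma}

We now prove Lemma~\ref{lem:conv}. Let $M$ be the message. We may assume that the
rate is at most $\bar R$, since otherwise there is nothing to prove.

\subsubsection{Removing the Keys}
Fix $s$ and a set $A'$. Let $p_t$ be the probability that $A_t\ne A'$ and that the
decoder outputs $A'$, with its correct key, at time $t$. Given $Y^n$, the keys
$\Gamma_{t,A'}$ are independent over $t$, and they are uniform where $A_t\ne A'$.
By Fano's inequality,
\[
\sum_t(K'p_t-1)\le\sum_tI(\Gamma_{t,A'};M|Y^n)\le n\bar R.
\]
Modify the decoder so that it always outputs $A_t$ and the received key. Where it
did not already do so, choose the other components arbitrarily. The distortion can
increase only on the events just considered. By \eqref{eq:K}, the total increase is
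at most $2\cdot2^N(\bar R+1)/K'\le1/K$.

Let $\suc(s)$ be the average probability that $\hat c=C_\alpha$ for the modified
decoder. Let $\kappa\,\err(s)$ be the average expected value of the last term of
\eqref{eq:d}. The expected value of $\omega(|A_t|)$ is $\omega(s)$. Hence, at all
grid points $s$,
\begin{equation}\label{eq:suc}
\suc(s)\ge\omega(s)+\kappa\,\err(s)-3/K.
\end{equation}

\subsubsection{A Degraded Family}
Independently for each $t$, draw a uniform ordering of $[N]$ and a uniform
$\lambda_t\in[0,1)$. Let $A_t(s)$ consist of the first
$\lfloor s+\lambda_t\rfloor$ indices in the ordering. Let $G_t(s)$ consist of the
ordering, $\lambda_t$, and $C_{t,A_t(s)}$. Then $G_t(s)$ is a function of
$G_t(s')$ whenever $s\le s'$.

Let $Z$ reveal each of the $n\Lambda$ symbols of $\mathbf S^n$ independently with
probability $\eta$, and erase it otherwise. Put $M^+=(M,\Gamma^n,Z)$ and
\[
\bar u(s)=\frac1{nN}\sum_{t,\alpha}I(C_{t,\alpha};M^+,G_{-t}(s)),\qquad
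\bar\phi=\frac1n\sum_tI(C_t;M^+,G_{-t}(m)|G_t(m)).
\]
The function $\bar u$ is nondecreasing and at most $K$.

The function $F(s)=I(M^+;G^n(s))$ is continuous, with $F(0)=0$. On each interval
$(j,j+1)$ it is a polynomial, because each letter independently reveals one more
component with probability $s-j$. Its derivative there is
\[
F'(s)=\sum_t\Ex_{A,\alpha}\,I(C_{t,\alpha};M^+|C_{t,A},G_{-t}(s))\ge n\bar u(s).
\]
Here $A$ is a uniform set of size $j$, and $\alpha$ is uniform outside $A$. The
inequality holds because $C_{t,\alpha}$ is independent of the conditioning
variables. Also $I(M^+;C^n|G^n(m))\ge n\bar\phi$, because the $C_t$ are independent
given $G^n(m)$. Therefore
\begin{equation}\label{eq:area}
\frac1nI(M^+;C^n)\ge\int_0^m\bar u(s)\,ds+\bar\phi.
\end{equation}

Now fix a grid point $s$, a time $t$, and the type $k$ at time $t$. Let $O$ collect
the symbols $o_l$ of all $n$ letters under $W_s^{\times n}$. Apply
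Lemma~\ref{lem:one} to $C_t$, with
\[
U=(M,\Gamma^n,G_{-t}(s),O),\qquad U^*=(U,G_{-t}(m)),
\]
and with the guesses made at time $t$ by the decoders for $s$ and for $m$. These
are guessing rules based on $U$ and $U^*$ respectively, since type $m$ carries no
observation of $\mathbf S$.

Given the types, each symbol of $O$ is produced from one symbol of $\mathbf S^n$ by
a channel whose rows are within variational distance $\eta$ of each other. By
Lemma~\ref{lem:noisy} in Appendix~\ref{app:facts}, replacing $O$ by $Z$ decreases
neither $u$ nor $\phi$. Averaging over $k$, which has mean $s$, and over $t$ gives
\begin{equation}\label{eq:two}
K\suc(s)\le(N-s)\bar u(s)+\tfrac12(\bar\phi-K\suc(m))+c_N,\qquad
K\suc(m)\le\bar\phi+c_N.
\end{equation}

\subsubsection{Evaluation of the Rate}
Put $c_1=c_N+3$ and $\Delta=\bar\phi-K\omega(m)+c_1$. By \eqref{eq:suc} and
\eqref{eq:two}, we have $\Delta\ge0$ and $\bar\phi-K\suc(m)\le\Delta$. For
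$s\in[0,m]$ define
\[
\psi(s)=(N-s)\bar u(s)-K\omega(s)+\Delta/2+c_1+2.
\]
The same two displays give $\psi(s)\ge K\kappa\,\err(s)+2$ at grid points. Since
$\bar u$ is nondecreasing, $\bar u\le K$, and $\omega$ has slope at most $1$,
\begin{equation}\label{eq:lip}
\psi(s')\ge\psi(s)-2K(s'-s)\qquad\text{for }s'\ge s.
\end{equation}
In particular $\psi\ge0$ everywhere. Express $\bar u$ and $\bar\phi$ in terms of
$\psi$ and $\Delta$, and substitute in \eqref{eq:area}. With $c=2c_1$ we obtain
\begin{align}
\frac1nI(M^+;C^n)&\ge R_0+\frac1N\int_0^m\psi(s)\,ds
+\Delta-c_1-\frac15\Bigl(\frac\Delta2+c_1+2\Bigr)\nonumber\\
&\ge R_0+\frac1N\int_0^m\psi(s)\,ds-c.\label{eq:gadget}
\end{align}
Let $M'=(M,\Gamma^n,C^n)$. By the independence of the source components,
\begin{equation}\label{eq:split}
\log|\mathcal M_n|\ge I(M;C^n,\mathbf S^n|\Gamma^n,Z)
=I(M^+;C^n)+I(M';\mathbf S^n|Z).
\end{equation}

Suppose first that $\err(3i-1)>\beta$ for some $i$. Integrating \eqref{eq:lip} over
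an interval of length $\kappa\beta/2$ that starts at $3i-1$ gives
\[
\int_0^m\psi(s)\,ds\ge K(\kappa\beta)^2/4\ge N\Lambda\log|\mathcal S|.
\]
The lemma then follows from \eqref{eq:gadget} and \eqref{eq:split}, since
$\rho\le\log|\mathcal S|$.

Suppose instead that $\err(3i-1)\le\beta$ for all $i$. Given $M'$ and its own
observations, receiver $i$ can draw the sets $A_t$ itself and run the decoder for
$s=3i-1$. Hardness at length $n\Lambda$ gives
$I(M';\mathbf S^n)\ge n\Lambda\rho$. Hence
\[
I(M';\mathbf S^n|Z)\ge I(M';\mathbf S^n)-I(Z;\mathbf S^n)
\ge n\Lambda(\rho-\eta\log|\mathcal S|),
\]
and the lemma again follows from \eqref{eq:gadget} and \eqref{eq:split}.\done

\subsection{Proof of Direct Part}\label{sec:direct}

Choose a rational $\xi$ with
\[
0<\xi\le\frac1{10K},\qquad mK\bigl(h(\xi)+K\xi\bigr)\le\frac12,
\]
and put $E_0=\xi^2$. Fix $\varepsilon>0$, and apply the forwarding encoder to the
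$n\Lambda$ symbols of $\mathbf S^n$. Call a pair $(x^n,y^n)$ \emph{good} if that
encoder succeeds and at most $\xi n$ letters are inconsistent. For $E\le E_0$ and
large $n$, under any channel of either class, the pair fails to be good with
probability at most $\xi+\varepsilon$. For the average class this is Markov's
inequality.

We first construct a code with common randomness. Below, $o(1)$ tends to zero
uniformly over good pairs.

\subsubsection{Layered Binning}
Let $f(s)=\omega(s)/(1-s/N)$. This function increases strictly from $0$ to $3/5$.
Integration by parts gives
\begin{equation}\label{eq:parts}
R_0=K\int_0^m(1-s/N)\,df(s).
\end{equation}
Independently for each $t$, draw a uniform index $\alpha_t\in[N]$ and a
\emph{level}. The level equals $\ell\in\{\frac1K,\frac2K,\dots,m\}$ with probability
$w_\ell=f(\ell)-f(\ell-\frac1K)$, and it is undefined with the remaining
probability. For each $\ell$, form the word of all $C_{t,\alpha_t}$ of level
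$\ell$. Send its index under a random binning of rate
\begin{equation}\label{eq:bin}
w_\ell\bigl(K(1-\ell/N)+\tfrac14\bigr)+h(\xi)+K\xi.
\end{equation}
By \eqref{eq:parts} and the choice of $\xi$, these rates sum to at most $R_0+3/4$.

Fix a good pair, and let $\bar s$ be the average type of $y^n$. The decoder treats
every level $\ell\le\bar s+1/K$. It looks for a word in the bin that agrees with the
values reported in $y^n$ at all but at most $\xi n$ of the times where
$\alpha_t\in A_t$. The true word qualifies.

With probability $1-o(1)$, the number of times of level $\ell$ with
$\alpha_t\notin A_t$ is $n(w_\ell(1-\bar s/N)+o(1))$. The number of words that pass
the agreement test then has exponent at most
\[
w_\ell K(1-\bar s/N)+h(\xi)+K\xi+o(1).
\]
Since $K(1-\bar s/N)\le K(1-\ell/N)+1/6$, this is smaller than \eqref{eq:bin}. So
all the treated levels are decoded correctly with probability $1-o(1)$.

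The treated levels have total probability at least $f(\bar s)$. The decoder
therefore knows $C_{t,\alpha_t}$, with $\alpha_t\notin A_t$, at an expected fraction
of times that is at least
\begin{equation}\label{eq:fresh}
f(\bar s)(1-\bar s/N)-o(1)=\omega(\bar s)-o(1).
\end{equation}
It outputs these guesses. At every time it also outputs the received set and key.

\subsubsection{Forwarding}
Consider one of the $\Lambda$ positions in a letter of type $3i-1$. If the message
gives the value of $b_i$ there, the decoder outputs a different value. Otherwise
it copies the symbol $o$ reported at the position to which $\pi_i$ points.

Let $j_0=\min\{\lfloor\bar s\rfloor,m-1\}$. Call a letter \emph{stray} if its type is
neither $j_0$ nor $j_0+1$, and let $\varsigma$ be the fraction of stray letters. At
an integer $j$, the function $\omega$ lies below the line through its values at
$j_0$ and $j_0+1$ by exactly $\kappa(j-j_0)(j-j_0-1)$. Hence
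\begin{equation}\label{eq:bonus}
\frac1n\sum_t\omega(|A_t|)\le\omega(\bar s)-2\kappa\varsigma.
\end{equation}

At most one $i$ satisfies $3i-1\in\{j_0,j_0+1\}$, and in that case both types
belong to receiver $i$. So a copy made in a letter that is not stray is correct
unless it is taken from a stray or inconsistent letter. Since $\pi_i$ is a
permutation, at most $(\varsigma+\xi)n\Lambda$ such copies are wrong. The stray
letters contain a further $\varsigma n\Lambda$ positions. The last term of
\eqref{eq:d} therefore averages to at most $\kappa(2\varsigma+\xi)$.

Inconsistent letters may carry wrong keys, which adds at most $2\xi$. Combining
this with \eqref{eq:fresh} and \eqref{eq:bonus}, the expected distortion of every
good pair is at most
\[
\omega(\bar s)-2\kappa\varsigma+1-\omega(\bar s)+\kappa(2\varsigma+\xi)+2\xi+o(1)
\le1+3\xi+o(1).
\]

\subsubsection{De-Randomization}
We use Ahlswede's elimination argument \cite{ahlswede78}. Draw $n^2$ independent
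realizations of the common randomness. By Hoeffding's inequality, the average
distortion of a given good pair exceeds its mean by $\xi$ with probability at most
$\exp(-n^2\xi^2/2)$. There are only exponentially many pairs, so one list of
realizations works for all of them.

The encoder picks a member of the list uniformly and sends its index, at a cost of
$2\log n$ bits. Under every channel of either class, the expected distortion is at
most
\[
1+4\xi+2(\xi+\varepsilon)+o(1)\le D+2\varepsilon+o(1).
\]
For large $n$ the rate is at most $R_0+\Lambda(\rho+\varepsilon)+1$. This proves
part (b).\done

\section{Proof of Proposition~\ref{prop:hard}}\label{sec:hard}

\subsection{Construction of the Systems}

A \emph{profile} is a distribution $\nu$ on the partitions of $\mathcal B$. Let
$\tau_\nu$ be the expected value of $\tau$ on the class that contains $1$. A finite
action has a profile: choose a uniform point $t$, and put $g$ and $g'$ in the same
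class when $gt=g't$. For this profile, $\tau_\nu$ is the value of the action.

A \emph{$\nu$-coloring} with colors in a finite set is obtained by drawing a
partition from $\nu$ and giving its classes independent uniform colors. Each
element of $\mathcal B$ receives the color of its class.

Let $\mathcal A$ be an alphabet whose size is divisible by $6$, and put
$\lambda=\log|\mathcal A|$. A \emph{check} is a tuple $(\sigma,g,g',\varphi)$ in
which $\sigma\in\Sigma\cup\Sigma^{-1}$, the elements $g,g\sigma,g',g'\sigma$ all lie
in $\mathcal B$, and $\varphi$ is any map from $\mathcal A^2$ to $\mathcal A^2$. Maps
are applied to sequences coordinate by coordinate. The following lemma recovers a
permutation action from entropy inequalities. We prove it in
Section~\ref{sec:rigid}.

\begin{lemma}\label{lem:rigid}
There is an absolute constant $c_0$, and there is a computable rational
$\epsilon=\epsilon(|\mathcal A|,|\mathcal B|)>0$, such that the following holds for
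every $n$ and $\nu$. Let $M$ be a finite random variable, and let $U_g,V_g$, for
$g\in\mathcal B$, be random elements of $\mathcal A^n$. Suppose that
$(U_g(t))_{g\in\mathcal B}$ is a $\nu$-coloring for each $t$, that
\begin{equation}\label{eq:H1}
H(U_{\mathcal B},V_{\mathcal B}|M)\ge n(2\lambda-\epsilon),
\end{equation}
and that every check satisfies
\begin{equation}\label{eq:H2}
H\bigl(\varphi(U_{g\sigma},V_{g'\sigma})\,\big|\,M,\varphi(U_g,V_{g'})\bigr)
\le n\epsilon.
\end{equation}
Then $\tau_\nu\le\val(\tau)+c_0r|\mathcal B|/\lambda$.
\end{lemma}

Choose $\mathcal A$ so that $c_0r|\mathcal B|/\lambda\le\theta$, and take $\epsilon$
from the lemma. Then choose integers $q$ and $L$ and a rational $\beta>0$, in this
order, so that
\begin{equation}\label{eq:par}
\frac{2|\mathcal B|\lambda}{q-1}\le\frac\epsilon2,\qquad
\epsilon L\ge4+\log q,\qquad|\mathcal A|^{2L}\ge q,\qquad
2L\lambda\beta\binom{|\mathcal A|^{2L}}q\le1.
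\end{equation}
Let $\mathcal S=(\mathcal A^L\times\mathcal A^L)^{\mathcal B}$, so that
$\log|\mathcal S|=2|\mathcal B|L\lambda$. Choose a rational
$0<\zeta\le\min\{\theta,1\}/2$ with
\begin{equation}\label{eq:zeta}
2h(\zeta)+3\zeta\log|\mathcal S|\le1.
\end{equation}
Take a finite list of rational profiles such that every profile is at variational
distance less than $\zeta$ from one of them.

For each $\nu$ in the list, let $S=(U_g,V_g)_{g\in\mathcal B}$ be a $\nu$-coloring
with colors in $\mathcal A^L\times\mathcal A^L$, and put
\[
\rho_\nu=H(S)-2L\lambda+1.
\]
Each check defines two maps from $\mathcal S$ to $\mathcal A^{2L}$:
\[
a(S)=\varphi(U_g,V_{g'}),\qquad b(S)=\varphi(U_{g\sigma},V_{g'\sigma}).
\]
There is one receiver for each check and each set $Q\subset\mathcal A^{2L}$ of size
$q$. We identify $Q$ with $[q]$. The maps $a_i$ and $b_i$ of this receiver are $a$
and $b$, with all values outside $Q$ replaced by $0$.

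\subsection{Proof of Converse Part}\label{sec:rigid}

\subsubsection{From Exclusion to Reconstruction}
Suppose that all receivers attain error probability at most $\beta$ with the help
of $M$, and that
\begin{equation}\label{eq:low}
I(M;S^n)<n\bigl(H(S)-2L\lambda+\epsilon L\bigr).
\end{equation}
Fix a check. From $M$, the sequence $a(S)^n$ and independent randomness, we can
simulate all the receivers of that check. At position $t$, list the elements of
$\mathcal A^{2L}$ that none of them outputs. Every set $Q$ of size $q$ contains an
output, so the list has fewer than $q$ elements. It contains $b(S_t)$ unless some
receiver errs. By Fano's inequality, the union bound and \eqref{eq:par},
\[
H(b(S)^n|M,a(S)^n)\le
n\Bigl(1+\log q+2L\lambda\beta\binom{|\mathcal A|^{2L}}q\Bigr)\le nL\epsilon.
\]
Regard $S^n$ as a family of sequences of length $nL$. The last display is
\eqref{eq:H2}, and \eqref{eq:low} gives \eqref{eq:H1}. Lemma~\ref{lem:rigid} yields
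$\tau_\nu\le\val(\tau)+\theta$.

Hence every system with $\tau_\nu>\val(\tau)+\theta$ is
$(H(S)-2L\lambda+\epsilon L,\beta)$-hard. By \eqref{eq:par}, we have
$\epsilon L\ge2+\eta\log|\mathcal S|$. This proves part (a), given
Lemma~\ref{lem:rigid}.

The rest of this subsection proves that lemma. The symbol $\epsilon'$ denotes a
quantity bounded by an explicit function of $(\epsilon,|\mathcal A|,|\mathcal B|)$
that tends to zero with $\epsilon$. It may change from line to line, and it never
depends on $n$. We take $\epsilon$ so small that each occurrence is at most
$1/\lambda$. The constants in $O(\cdot)$ are absolute. Probabilities that mention a
position $t$ include a uniform choice of $t\in[n]$.

\subsubsection{Uniformity}
Use \eqref{eq:H2} with $\varphi(u,v)=(u,u)$ and with $\varphi(u,v)=(v,v)$. Since
$\mathcal B$ is connected under right multiplication by generators and their
inverses, every $g\in\mathcal B$ satisfies
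\[
H(U_{\mathcal B}|M,U_g)\le n\epsilon',\qquad H(V_{\mathcal B}|M,V_g)\le n\epsilon'.
\]
Put $G=(M,V_{\mathcal B})$. Then \eqref{eq:H1} gives
$H(V_g|M)+H(U_g|G)\ge n(2\lambda-\epsilon')$. Each of the two terms is at most
$n\lambda$, so
\begin{equation}\label{eq:unif}
H(V_g|M)\ge n(\lambda-\epsilon'),\qquad H(U_g|G)\ge n(\lambda-\epsilon').
\end{equation}
Apply Lemma~\ref{lem:marton} conditionally on $G$. For each $g$ we obtain a
sequence $\tilde U_g$ that is uniform on $\mathcal A^n$, is independent of $G$, and
satisfies
\begin{equation}\label{eq:couple}
\Pr\{\tilde U_g(t)\ne U_g(t)\}\le\epsilon'.
\end{equation}

\subsubsection{Prediction Functions}
Draw $\mu$ uniformly from $[0,1/\lambda]$. Form a set $\mathcal J\subset[n]$ by
including each position independently with probability $\mu$. This choice is
independent of everything else.

Fix $\sigma\in\Sigma$. For $B\subset[n]$, consider the posterior distribution of
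$V_\sigma(t)$ given $M$, the letters of $V_1$ in $B$, and the letters of $V_\sigma$
in $\mathcal J\setminus\{t\}$. Let $f_t(B)=1$ if it gives probability more than
$1/2$ to the true value, and let $f_t(B)=0$ otherwise. The Boolean functions $f_t$
are determined by $(G,\mathcal J)$.

Let $g,g\sigma\in\mathcal B$, and let $\mathcal I\subset\mathcal A$ contain exactly
half of the colors. Put $B=\{t':\tilde U_g(t')\in\mathcal I\}$. This is a uniform
subset of $[n]$, independent of $(G,\mathcal J)$. Conditioning on $B$ and
$\mathcal J$ therefore does not change the posterior above. We claim that
\begin{equation}\label{eq:pred}
\Pr\{f_t(B)\ne\one[U_{g\sigma}(t)\in\mathcal I]\}=O(1/\lambda).
\end{equation}

Let $p=\Pr\{f_t(B)=1\}$. The letters of $V_1$ in $B$ have entropy at most
$n\lambda/2$, and those of $V_\sigma$ in $\mathcal J$ have entropy at most $n$. When
$f_t(B)=1$, the most likely value of $V_\sigma(t)$ is the true one. By
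\eqref{eq:unif} and Fano's inequality,
\[
n(\lambda-\epsilon')\le H(V_\sigma|M)\le n\lambda/2+n+n(1+(1-p)\lambda).
\]
Thus $p\le1/2+O(1/\lambda)$.

Next, let $\varphi(u,v)$ encode $v$ when $u\in\mathcal I$, and let it be a distinct
blank symbol otherwise. Let $T=\varphi(U_{g\sigma},V_\sigma)$, and let $\Phi$
consist of $M$, $B$ and the letters of $V_1$ in $B$. The sequence
$\varphi(\tilde U_g,V_1)$ is determined by $\Phi$. By \eqref{eq:couple}, it differs
from $\varphi(U_g,V_1)$ in at most $n\epsilon'$ positions on average. Fano's
inequality and \eqref{eq:H2} with $g'=1$ give $H(T|\Phi)\le n\epsilon'$.

For fixed $\mu$, the quantity $I(T;(V_\sigma)_{\mathcal J}|\Phi,\mathcal J)$ is a
polynomial in $\mu$ with values in $[0,H(T|\Phi)]$. Its derivative is
\[
\sum_tI\bigl(T;V_\sigma(t)\,\big|\,\Phi,\mathcal J\setminus\{t\},
(V_\sigma)_{\mathcal J\setminus\{t\}}\bigr).
\]
Averaged over $\mu$ and $t$, the summand is therefore at most
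$\lambda H(T|\Phi)/n$, which is of the form $\epsilon'$.

The summand is the expected divergence between the posteriors of $V_\sigma(t)$ with
and without $T$. If $U_{g\sigma}(t)\in\mathcal I$, the first posterior is a point
mass at the true value. If moreover $f_t(B)=0$, the divergence is at least one bit.
Hence
\[
\Pr\{U_{g\sigma}(t)\in\mathcal I,\ f_t(B)=0\}\le\epsilon'.
\]
Since $\Pr\{U_{g\sigma}(t)\in\mathcal I\}=1/2$ and $p\le1/2+O(1/\lambda)$, the claim
\eqref{eq:pred} follows.

\subsubsection{Dictatorship}
Split $\mathcal A$ into six equal parts, labeled by the six nonconstant strings in
$\{0,1\}^3$. For $k=1,2,3$, let $\mathcal I_k$ be the union of the parts whose $k$th
bit is $1$. Let $B_k$ be the corresponding set for $g=1$. The triple
$(B_1,B_2,B_3)$ has the distribution in Lemma~\ref{lem:kalai} and is independent of
the functions $f_t$. The three bits $\one[U_\sigma(t)\in\mathcal I_k]$ are never all
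equal. So \eqref{eq:pred} gives
\[
\Pr\{f_t(B_1)=f_t(B_2)=f_t(B_3)\}=O(1/\lambda).
\]
Apply Lemma~\ref{lem:kalai} to each realization of $f_t$, and average. We obtain
positions $\pi(t)$ and bits $\chi(t)$, determined by $(G,\mathcal J)$, such that
\[
\Pr\{f_t(B)\ne\one[\pi(t)\in B]\oplus\chi(t)\}=O(1/\lambda)
\]
whenever $B$ is uniform and independent of $(G,\mathcal J)$. Together with
\eqref{eq:pred}, this shows that for every $\mathcal I$, and every $g$ with
$g,g\sigma\in\mathcal B$, the identity
\[
\one[U_{g\sigma}(t)\in\mathcal I]=\one[\tilde U_g(\pi(t))\in\mathcal I]\oplus\chi(t)
\]
fails with probability $O(1/\lambda)$.

Now choose $\mathcal I$ uniformly. Two distinct colors are separated by
$\mathcal I$ with probability at least $1/2$, and they lie on the same side with
probability at least $2/5$. So, whatever the value of $\chi(t)$, the identity fails
with probability at least $2/5$ when the two colors differ. Hence
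\begin{equation}\label{eq:point}
\Pr\{U_{g\sigma}(t)\ne\tilde U_g(\pi(t))\}=O(1/\lambda).
\end{equation}
The map $\pi$ is the same for all $g$.

\subsubsection{The Action}
Take $g=1$ in \eqref{eq:point}. By \eqref{eq:unif} and Fano's inequality,
\[
n(\lambda-\epsilon')\le H(U_\sigma|G,\mathcal J)\le\lambda\,\Ex|\pi([n])|+O(n).
\]
Thus the image of $\pi$ misses $O(n/\lambda)$ positions on average. Change $\pi$ at
that many positions to obtain a permutation $\pi_\sigma$. Doing this for every
$\sigma\in\Sigma$ defines an action on $[n]$ that is determined by $(G,\mathcal J)$.

Permutations preserve the uniform distribution of $t$. So \eqref{eq:couple} and
\eqref{eq:point} give
\[
\Pr\{U_{g\sigma}(t)\ne U_g(\sigma t)\}=O(1/\lambda)
\]
for $\sigma\in\Sigma$ and $g,g\sigma\in\mathcal B$. Substituting $g\sigma^{-1}$ for
$g$ and $\sigma^{-1}t$ for $t$ gives the same bound for inverses. Induction on the
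length of $g$ then yields
\[
\Pr\{U_g(t)\ne U_1(gt)\}=O(r/\lambda)\qquad(g\in\mathcal B).
\]
The sequence $\tilde U_1$ is uniform and independent of the action. Therefore
$\tilde U_1(gt)=\tilde U_1(t)$ has probability $1/|\mathcal A|$ when $gt\ne t$. Using
\eqref{eq:couple} once more and taking a union bound, we find that
\[
\{g:U_g(t)=U_1(t)\}=\{g:gt=t\}
\]
except with probability $O(r|\mathcal B|/\lambda)$.

The expected value of $\tau$ on the right side is at most $\val(\tau)$. Its
expected value on the left side is within $|\mathcal B|/|\mathcal A|$ of $\tau_\nu$,
because $(U_g(t))_g$ is a $\nu$-coloring. This proves Lemma~\ref{lem:rigid}.\done

\subsection{Proof of Direct Part}

Take an action on a finite set $\Omega$ with value at least $\val(\tau)-\theta/2$.
Let $\nu'$ be its profile, and choose $\nu$ in the list at distance less than
$\zeta$ from $\nu'$. Then $\tau_\nu\ge\val(\tau)-\theta$. Let $P$ and $P'$ be the
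source distributions defined by $\nu$ and $\nu'$. Their variational distance is
less than $\zeta$.

Assume that $n$ is divisible by $|\Omega|\,|\mathcal A|^{2L|\Omega|}$. For other
$n$, send the boundedly many remaining symbols directly and let the permutations
fix their positions. Identify $[n]$ with a disjoint union of copies of $\Omega$. A
coloring $w:[n]\to\mathcal A^{2L}$ defines a sequence
\[
s'_t=(w(gt))_{g\in\mathcal B}.
\]
Different colorings give different sequences. Moreover, for every check,
\begin{equation}\label{eq:copy}
b(s'_t)=a(s'_{\sigma t}).
\end{equation}

Keep only those $w$ in which every coloring of $\Omega$ occurs on equally many
copies. There are $2^{n(2L\lambda-o(1))}$ of them, and each gives a sequence of type
$P'$. By Lemma~\ref{lem:cover}, the type class of $P'$ is covered by
\[
2^{n(H(P')-2L\lambda+o(1))}
\]
coordinate permutations of this set of sequences.

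With probability tending to one, $S^n$ can be turned into a sequence $s'$ of type
$P'$ by changing at most $\zeta n$ symbols. The encoder sends the changed positions
together with their old and new values. It also sends the index of a permutation
that covers $s'$. Since $|H(P')-H(P)|\le h(\zeta)+\zeta\log|\mathcal S|$, the rate is
at most
\[
H(P)-2L\lambda+2h(\zeta)+3\zeta\log|\mathcal S|+o(1)\le\rho_\nu+o(1),
\]
by \eqref{eq:zeta}.

The index determines a relabeled action for which \eqref{eq:copy} holds. For a
receiver $i$ whose check contains $\sigma$, let $\pi_i(t)=\sigma t$. If $t$ was
changed, the message gives $b_i(S_t)$ directly. If only $\sigma t$ was changed, the
message gives $b_i(S_t)=a_i(s'_{\sigma t})$. Otherwise
$b_i(S_t)=a_i(S_{\pi_i(t)})$. So the system is $\rho_\nu$-forwardable, which proves
part (b).\done

\section{Proof of Theorem~\ref{thm:conj}}\label{sec:conj}

Use the instance of Section~\ref{sec:constr} with $J=0$, $|\mathcal S|=1$, $E=0$ and
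an arbitrary $K$. Then $m=1$, $N=6$ and $\omega(s)=s/2$. The empty system is
$(0,1)$-hard, and $c$ is an absolute constant.

\subsection{Lower Bound for Many Decoders}

Take the $k'=K+1$ channels $W_0,W_{1/K},\dots,W_1$, and fix $R<R_0-c$. If $R\ge0$,
the distortion vectors that HB codes can achieve at rate $R$ form a nonempty convex
set. By Lemma~\ref{lem:conv}, this set is disjoint from the open set of vectors
whose coordinates are all less than $D+1/K$. A separating hyperplane gives a
probability vector $(\lambda_j)$ such that $\sum_j\lambda_jD_j\ge D+1/K$ for every
achievable vector. With this choice in \eqref{eq:Lk} we get $L_{k'}\ge R$.
Therefore
\[
L_{k'}\ge R_0-c.
\]

\subsection{Upper Bound for $k$ Decoders}

Consider any weights and channels in \eqref{eq:Lk}. For channels of weight zero
take $D_j=2$, which imposes no requirement. For the others take $D_j=D$. Since
$E=0$, these channels are consistent with probability one. Let
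$s_1\le\dots\le s_k$ be their mean types, with repetitions if there are fewer than
$k$ of them. Put $s_0=0$ and $s_{k+1}=1$.

Use the layered binning of Section~\ref{sec:direct} with the levels
$s_1,\dots,s_k$, giving level $s_j$ probability $f(s_j)-f(s_{j-1})$. Drop the terms
$h(\xi)+K\xi$ from \eqref{eq:bin}, as there are no inconsistent letters. Under the
$j$th channel, $\bar s$ tends to $s_j$ in probability. The first $j$ levels are
then decoded, and the distortion is at most $1+o(1)$ with probability tending to
one. There are finitely many channels, so the common randomness can be fixed.

The rate is at most
\[
K\sum_{j=1}^k(1-s_j/6)\bigl(f(s_j)-f(s_{j-1})\bigr)+\frac14.
\]
Compare this with \eqref{eq:parts}, using $f'\ge1/2$. For $j\le k$, the interval
$[s_{j-1},s_j]$ saves at least $K(s_j-s_{j-1})^2/24$. The last interval $[s_k,1]$
saves at least $5K(1-s_k)/12\ge K(s_{k+1}-s_k)^2/24$. By the Cauchy-Schwarz
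inequality,
\[
L_k\le R_0-\frac K{24(k+1)}+\frac14.
\]
Taking $K$ large proves the theorem.\done

\section{Conclusion}

We have shown that the rate-distortion functions for universal Wyner-Ziv coding
with distortion constrained side-information cannot be approximated by any
algorithm over all finite instances, under either the maximum or the average
constraint. We have also shown that no fixed number of decoders exhausts the HB
lower bound. Exact solutions must therefore rely on further structure. Our proof
does not apply when the two distortion measures coincide or when the alphabet
sizes are fixed, and those cases are not settled here.

\appendices

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

Let $T$ list the indices chosen by the two rules for all possible sets $A$. It is a
function of $(C,U^*)$, and $H(T)\le h_0:=2^{N+1}\log N$. Given $T=z$, the chosen
indices $\alpha(A)$ and $\alpha^*(A)$ are deterministic. For $B\subset[N]$ put
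\[
\delta(B)=|B|K-H(C_B|U,T=z),\qquad
\TC(B)=\delta(B)-\sum_{\alpha\in B}\delta(\{\alpha\}).
\]
Thus $\TC(B)$ is the conditional total correlation of $C_B$. Both $\delta$ and
$\TC$ are nonnegative. Let $\Theta$ be the average of $\TC([N])$ over $z$.

We first show that, for any choice of indices $\alpha(A)\notin A$ on the sets of
size $k\le m$,
\begin{equation}\label{eq:six}
\Ex_A\,\TC(A\cup\{\alpha(A)\})\le\TC([N])/3.
\end{equation}
Take six disjoint random sets $A_1,\dots,A_6$, each uniform of size $k$, and let
$A_0$ contain the remaining indices. For any ordering of these blocks, $\TC([N])$
is the sum, over the blocks, of $\TC(A_i)$ and the conditional mutual information
between $C_{A_i}$ and all earlier blocks. Use the two orderings
$A_0,A_1,\dots,A_6$ and $A_0,A_6,\dots,A_1$. For $i\ge1$, the index $\alpha(A_i)$
lies in an earlier block in at least one of them. Hence
\[
2\,\TC([N])\ge\sum_{i=1}^6\TC(A_i\cup\{\alpha(A_i)\}),
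\]
and taking expectations gives \eqref{eq:six}.

Consider the first rule. Fix $z$ and $A$, and write $\alpha=\alpha(A)$. By Fano's
inequality, $K$ times the success probability is at most
\[
1+K-H(C_\alpha|C_A,U,T=z)
\le1+\sum_{\alpha'\notin A}\delta(\{\alpha'\})+\TC(A\cup\{\alpha\}).
\]
The average of $\delta(\{\alpha'\})$ over $z$ is
$I(C_{\alpha'};U,T)\le I(C_{\alpha'};U)+h_0$. Averaging over $A$ and $z$, and using
\eqref{eq:six}, gives
\begin{equation}\label{eq:first}
Kp\le(N-k)u+\Theta/3+Nh_0+1.
\end{equation}

Consider the second rule. Fix $z$ and a set $A$ of size $m$, and write
$\alpha^*=\alpha^*(A)$ and $A^+=A\cup\{\alpha^*\}$. Then
\begin{align*}
(N-m)K-H(C|C_A,U^*,T=z)
&=\bigl[K-H(C_{\alpha^*}|C_A,U^*,T=z)\bigr]\\
&\quad+\bigl[(N-m-1)K-H(C|C_{A^+},U^*,T=z)\bigr].
\end{align*}
The first bracket is at least $K$ times the success probability, minus $1$. Since
$U$ is a function of $U^*$, the second bracket is at least
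\[
\delta([N])-\delta(A^+)\ge\TC([N])-\TC(A^+).
\]
The average of the left side is at most $\phi+h_0$. By \eqref{eq:six},
\begin{equation}\label{eq:second}
\phi\ge Kp^*+2\Theta/3-h_0-1.
\end{equation}
This proves the second assertion of the lemma. Eliminating $\Theta$ from
\eqref{eq:first} and \eqref{eq:second} proves the first.\done

\section{Known Facts}\label{app:facts}

\begin{lemma}[see \cite{pw}]\label{lem:noisy}
Let $O_1,\dots,O_n$ be produced from $S_1,\dots,S_n$ by independent channels, each
of which has all its rows within variational distance $\eta$ of each other. Let
$Z_t$ equal $S_t$ with probability $\eta$ and be an erasure otherwise,
independently for each $t$. If the noises of all these channels are independent of
$(T,T',S^n)$, then
\[
I(T;O^n|T')\le I(T;Z^n|T').
\]
\end{lemma}
\begin{IEEEproof}
The contraction coefficient of a channel for divergence is at most its contraction
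coefficient for variational distance \cite{pw}. Hence, for $n=1$,
$I(T;O_1|T')\le\eta I(T;S_1|T')=I(T;Z_1|T')$. In general, replace $O_t$ by $Z_t$ one
position at a time, including the other outputs in $T'$.
\end{IEEEproof}

\begin{lemma}[Marton \cite{marton}]\label{lem:marton}
A random sequence $U\in\mathcal A^n$ can be coupled with a uniform sequence so that
the expected fraction of positions at which they differ is at most
$\sqrt{\log|\mathcal A|-H(U)/n}$.
\end{lemma}

\begin{lemma}[Kalai \cite{kalai}, using \cite{fkn}; see {\cite[Sec.~2.5]{odonnell}}]
\label{lem:kalai}
Let $B_1,B_2,B_3$ be random subsets of $[n]$ such that the membership patterns of
the elements are independent and uniform on the six nonconstant strings in
$\{0,1\}^3$. Let $f$ be a Boolean function on the subsets of $[n]$, and put
$\delta=\Pr\{f(B_1)=f(B_2)=f(B_3)\}$. Then there are $t\in[n]$ and $\chi\in\{0,1\}$
such that $f(B)\ne\one[t\in B]\oplus\chi$ for at most a fraction $c_2\delta$ of the
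subsets $B$, where $c_2$ is an absolute constant.
\end{lemma}

\begin{lemma}[Ahlswede \cite{ahlswede80}]\label{lem:cover}
Let $\mathcal G$ be a nonempty subset of a type class $\mathcal T$. Then
$\mathcal T$ is covered by the images of $\mathcal G$ under at most
$1+(|\mathcal T|/|\mathcal G|)\ln|\mathcal T|$ permutations of the coordinates.
\end{lemma}

\end{document}
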